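\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The spark of unions of mutually unbiased bases in non-square dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spark of a dictionary decides when sparse representations are unique. For unions of orthonormal bases, Gribonval and Nielsen bounded it from below in terms of the coherence, and Zhang and Ge attained their bound in square dimensions with bases built from one quadratic form. In this paper, we treat the non-square dimensions $n=p^{2t+1}$, where $p$ is an odd prime. We show that $d$ bases built from one quadratic form have spark $(1+o(1))\max\{p-d,p/2\}p^t$ as $p\to\infty$, uniformly in $d$ and $t$, and that the spark is exactly $(p+3-d)p^t$ for all but $o(p)$ of the values $d\le(p+3)/2$. This exceeds the coherence bound by a factor of order $\sqrt p$, and it extends a consequence of Meshulam's uncertainty principle from two bases to many. We also improve the coherence bound for any $o(\sqrt p)$ mutually unbiased bases with quadratic phases.
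\end{abstract}

\section{Introduction}
A basic task in compressed sensing is to write a signal $v\in\C^n$ as a combination of few vectors from a redundant system.
\begin{definition}
A dictionary of $\C^n$ is a matrix $D$ whose columns are unit vectors spanning $\C^n$. Its mutual coherence $\mu(D)$ is the maximum of $|\langle u,u'\rangle|$ over distinct columns $u,u'$. Its spark is
\[\eta(D)=\min\{\|x\|_0:\ Dx=0,\ x\ne0\}.\]
\end{definition}
Every $k$-sparse vector $x$ is the unique sparsest representation of $Dx$ if and only if $k<\eta(D)/2$; see \cite{DE2003}. For a union of $d$ orthonormal bases, Gribonval and Nielsen \cite{GN2003} proved that
\begin{align}\label{GN}
\eta(D)\ge\Big(1+\frac{1}{d-1}\Big)\frac{1}{\mu(D)}.
\end{align}
The bound is strongest for mutually unbiased bases, that is, when $\mu(D)=1/\sqrt n$. Shen et al.\ \cite{SYSL2022} found the first cases of equality with $d>2$. Zhang and Ge \cite{ZG2024} then obtained equality for $q+1$ mutually unbiased bases in dimension $q^{2t}$, for every $t$ and every power $q$ of $2$. Their bases are the standard basis and the bases attached to the scalar multiples of one quadratic form. We study the same construction in odd characteristic.

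Let $p$ be an odd prime and $\omega=\exp(2\pi i/p)$. Index the coordinates of $\C^{p^m}$ by $\F_p^m$, and let $B_\infty$ be the standard basis. A symmetric $m\times m$ matrix $A$ over $\F_p$ gives the orthonormal basis
\[B_A=\{p^{-m/2}(\omega^{x^TAx+b^Tx})_{x\in\F_p^m}:\ b\in\F_p^m\}.\]
\begin{definition}
Let $\mathcal A$ be a set of symmetric matrices whose pairwise differences are nonsingular. A union of at least two of the bases $B_\infty$ and $B_A$, $A\in\mathcal A$, is called a chirp dictionary. It is called a pencil dictionary if $\mathcal A=\{aA: a\in\F_p\}$ for a nonsingular matrix $A$.
\end{definition}
The bases of a chirp dictionary are mutually unbiased. The complete sets of \cite{WF1989} and \cite{CCKS1997} in odd characteristic are of this form.

When $m$ is even, a suitable pencil of $p+1$ bases attains (\ref{GN}), just as in \cite{ZG2024}. When $m$ is odd, the right side of (\ref{GN}) is irrational, so equality is impossible. This leads to the following problem.
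\begin{problem}\label{problem}
What is the spark of a pencil dictionary, and more generally of a chirp dictionary, in dimension $p^{2t+1}$? What should replace (\ref{GN})?
\end{problem}
For two bases the answer is $p^t+p^{t+1}$. This follows from the uncertainty principles of Tao \cite{T2005} for $t=0$ and of Meshulam \cite{M2006} for all $t$. For three or more bases and $t\ge1$, we know of no earlier lower bound of larger order than (\ref{GN}). The uncertainty relations for many bases in \cite{FW2022,L2026} concern a different quantity, namely the total support of one vector expanded in each basis of $\C^p$. Other explicit dictionaries whose spark is far above the coherence bound can be found in \cite{ACM2012,BDFKK2011,KM2026}.

In this paper, we solve Problem \ref{problem} for pencil dictionaries, asymptotically for every number of bases and exactly in a wide range.
\begin{theorem}\label{thm1}
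There is an absolute constant $C$ for which the following holds. Let $p$ be an odd prime, $t\ge1$, and $d_0=\min\{\frac{p+15}{4},Cp^{17/18}\}$. Let $D$ be a pencil dictionary of $\C^{p^{2t+1}}$ with $d$ bases.
\begin{enumerate}
\item If $d\le\frac{p+3}{2}$, then
\[(p+3-\max\{d,d_0\})\,p^t\le\eta(D)\le(p+3-d)\,p^t.\]
In particular, $\eta(D)=(p+3-d)p^t$ for $d_0\le d\le\frac{p+3}{2}$.
\item If $d>\frac{p+3}{2}$, then $\frac{p+2}{2}\,p^t<\eta(D)\le\frac{p+3}{2}\,p^t$.
\item If $d\ge4$, then
\begin{align}\label{AM}
\eta(D)\ge\Big(1+\frac{1}{d-1}\Big)\frac{p^t+p^{t+1}}{2},
\end{align}
with equality when $d=\frac{p+3}{2}$ and when $(p,d)=(3,4)$.
\end{enumerate}
\end{theorem}
Here $1/\mu(D)$ is the geometric mean of $p^t$ and $p^{t+1}$. Thus (\ref{AM}) is the bound (\ref{GN}) with the geometric mean replaced by the arithmetic mean. For example, in dimension $n=p^3$ sparse representations are unique up to a sparsity of order $n^{2/3}$, whereas coherence guarantees only $n^{1/2}$.

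Any three bases of a chirp dictionary are equivalent to three bases of a pencil, so we also obtain the following.
\begin{corollary}\label{cor1}
Let $t\ge1$. Every chirp dictionary of $\C^{p^{2t+1}}$ with three bases has spark $(1-O(p^{-1/18}))\,p^{t+1}$.
\end{corollary}
Our second theorem applies to all chirp dictionaries. It improves (\ref{GN}) by a factor of order $(p/d^2)^{1/6}$.
\begin{theorem}\label{thm2}
Let $p$ be an odd prime and $t\ge1$. Every chirp dictionary $D$ of $\C^{p^{2t+1}}$ with $d$ bases satisfies
\[\eta(D)\ge\Big(\frac{p(p-1)}{2(d-1)}\Big)^{1/3}p^t.\]
\end{theorem}
These results do not settle Problem \ref{problem} completely. For pencils, the exact value remains open in general when $2<d<d_0$ or $d>\frac{p+3}{2}$. Theorem \ref{thm2} gives nothing new once $d$ exceeds $\sqrt p$. In particular, for the complete set of \cite{WF1989}, which contains a pencil, we obtain only the upper bound $\frac{p+3}{2}p^t$. We do not treat characteristic $2$.

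The dependency found by Zhang and Ge is built on an isotropic subspace. To prove Theorem \ref{thm1}, we cut an arbitrary dependency along a random isotropic subspace. The pieces are dependencies in $\C^p$ attached to the points of a net, and we count their terms. Cutting along a subgroup is also the idea of \cite{M2006}, and the link between nets and unbiased bases appears in \cite{WB2005}. To prove Theorem \ref{thm2}, we use the fact that all Galois conjugates of a dependent set are dependent, and we show that a small set has a well conditioned conjugate.

Section \ref{pre} collects the tools. Theorem \ref{thm1} and Corollary \ref{cor1} are proved in Section \ref{proof1}, and Theorem \ref{thm2} in Section \ref{proof2}.

\section{Preliminaries}\label{pre}
Throughout, $P=p^t$ and $h=\frac{p+1}{2}$, and all implied constants are absolute.

\begin{lemma}\cite{M2006}\label{mesh}
Let $f\ne0$ be a complex function on $\F_p^k$ whose support has size $s$, where $p^j\le s\le p^{j+1}\le p^k$. Then the support of its Fourier transform has size at least $p^{k-2j-1}(p^j+p^{j+1}-s)$. In particular, this size is at least $p^k/s$.
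\end{lemma}

For $k\in\F_p^*$, the $k$-th conjugate of a vector of a chirp dictionary is obtained by replacing $\omega$ with $\omega^k$. The vectors of $B_\infty$ are left unchanged.

\begin{lemma}\label{fourier}
Take two bases of a chirp dictionary, with vectors indexed by $b$ and $b'$. There is a nonsingular matrix $L$ such that, for each $k\in\F_p^*$, the inner products between their $k$-th conjugates form the matrix $(p^{-m/2}\omega^{kb^TLb'})_{b,b'}$, up to row and column factors of modulus $1$.
\end{lemma}
\begin{proof}
This is clear if one basis is $B_\infty$. For $B_A$ and $B_{A'}$, put $M=A-A'$. Completing the square gives
\[\sum_x\omega^{k(x^TMx+(b-b')^Tx)}=\omega^{-k(b-b')^TM^{-1}(b-b')/4}\sum_x\omega^{kx^TMx}.\]
The last sum is a Gauss sum of modulus $p^{m/2}$, so we can take $L=M^{-1}/2$.
\end{proof}

\begin{corollary}\label{two}
If $m=2t+1$, a dependent set contained in two bases of a chirp dictionary has at least $(p+1)P$ vectors.
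\end{corollary}
\begin{proof}
Let a dependency have $s$ and $s'$ terms in the two bases, with $s\le s'$. By Lemma \ref{fourier}, these are the support sizes of a function and its Fourier transform. If $s\le P$, Lemma \ref{mesh} gives $s+s'\ge s+pP^2/s\ge(p+1)P$. If $P\le s\le pP$, it gives $s'\ge(p+1)P-s$. The case $s>pP$ is trivial.
\end{proof}

Let $(\cdot,\cdot)$ be a nondegenerate symmetric bilinear form on $V=\F_p^m$, and let $Q(v)=(v,v)$. A vector or subspace is isotropic if $Q$ vanishes on it. If $m=2t+1$, the maximal isotropic subspaces have dimension $t$.

\begin{lemma}\label{random}
Let $m=2t+1$ and $1\le k\le t$, and let $X$ be a uniformly random isotropic subspace of dimension $k$. For every nonzero $z\in V$,
\[\Pr(z\in X)\le\frac{p^{k-t}}{P+1},\qquad\Pr(z\in X^\perp)\le\frac{p^{t-k}+1}{P+1}.\]
\end{lemma}
\begin{proof}
A nondegenerate quadratic form has $p^{2t}$ zeros in dimension $2t+1$, and $p^{2t-1}\pm(p-1)p^{t-1}$ zeros in dimension $2t$ \cite[Theorems 6.26 and 6.27]{LN1997}. By Witt's theorem, each nonzero isotropic vector lies in $X$ with the same probability $\frac{p^k-1}{P^2-1}$. This gives the first bound.

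If $Q(z)\ne0$, then $z^\perp$ is nondegenerate. If $Q(z)=0$, then $z^\perp/\langle z\rangle$ is nondegenerate and $Q$ has $p^{2t-1}$ zeros on $z^\perp$. In both cases, at least $(p-1)p^{t-1}(P-1)$ isotropic vectors lie outside $z^\perp$. Computing $\E|X\setminus z^\perp|$ in two ways, we get
\[(p-1)p^{k-1}\Pr(z\notin X^\perp)\ge(p-1)p^{t-1}\frac{p^k-1}{P+1},\]
which is the second bound.
\end{proof}

We also need a bound in dimension $p$. Its proof uses reduction modulo $1-\omega$, as do the proofs of Chebotar\"ev's theorem in \cite{F2003,T2005}. Let $\mathbb K$ be a field of characteristic $p$, and put $E(u)=\sum_{i<p}u^i/i!\in\mathbb K[u]$.

\begin{lemma}\label{hermite}
Let $a_1,\dots,a_L\in\mathbb K$ be distinct, and let $f_l\in\mathbb K[u]$ be polynomials, not all zero, with $\deg f_l<m_l$ and $m_l\ge0$. If $M\le p$ and $u^M$ divides $\sum_lE(a_lu)f_l(u)$, then $\sum_lm_l>M$.
\end{lemma}
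\begin{proof}
Write $f_l=\sum_jc_{l,j}u^j$. For $i<M$, the coefficient of $u^i$ in $i!\,u^jE(au)$ is the $j$-th derivative of $T^i$ at $T=a$. Hence $\sum_{l,j}c_{l,j}g^{(j)}(a_l)=0$ for every polynomial $g$ of degree less than $M$. Suppose $\sum m_l\le M$. Since $j!\ne0$ for $j<p$, the Chinese remainder theorem lets us prescribe all the values $g^{(j)}(a_l)$ with $j<m_l$. Then every $c_{l,j}$ is zero, a contradiction.
\end{proof}

\begin{lemma}\label{prime}
If a dependent set in a chirp dictionary of $\C^p$ has $N$ vectors and meets exactly $e$ bases, then $N+e\ge p+3$.
\end{lemma}
\begin{proof}
Let the set have $s$ vectors in $B_\infty$ and $s_l\ge1$ vectors in $B_{a_l}$ for $1\le l\le L$, and put $Z=p-s$. We omit the factor $p^{-1/2}$ and view vectors as functions on $\{0,\dots,p-1\}$. Some nontrivial $\mathbb Q(\omega)$-linear combination $F$ of the vectors outside $B_\infty$ vanishes at $Z$ points.

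Let $\tau^2=\omega-1$. Let $R$ be the valuation ring of $\mathbb Q(\tau)$ at a prime above $p$, with residue field $\mathbb K$. Then $\tau$ maps to $0$ in $\mathbb K$. The functions $x\mapsto G(\tau x)$ with $G\in R[y]$ form a ring
\[\mathcal M\cong R[y]\Big/\Big(\prod_{x=0}^{p-1}(y-\tau x)\Big),\]
which has a reduction homomorphism onto $\mathbb K[y]/(y^p)$. If a function in $\mathcal M$ has $Z$ zeros, its reduction is divisible by $y^Z$. By Lagrange interpolation, every function with values in $\tau^pR$ lies in $\mathcal M$ and reduces to $0$.

We have $\omega^{x^2}=\sum_i\tau^{2i}\binom{x^2}{i}$. A term with $i<p$ lies in $\mathcal M$ and reduces to $y^{2i}/i!$, and the other terms take values in $\tau^pR$. Hence $\omega^{ax^2}$ lies in $\mathcal M$ and reduces to $E(y^2)^a=E(ay^2)$.

Next, let $z_0,z_1,\dots$ be distinct $p$-th roots of unity. Taking divided differences of $z^x=\sum_{i<p}(z-1)^i\binom xi$ at $z_0,\dots,z_j$, we obtain the function
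\[g_j(x)=\tau^j\sum_{i=j}^{p-1}H_{i-j}(z_0-1,\dots,z_j-1)\binom xi,\]
where $H_r$ is the complete symmetric polynomial of degree $r$. The functions $g_0,\dots,g_j$ form a basis of the span of $z_0^x,\dots,z_j^x$. The value of $H_{i-j}$ lies in $\tau^{2(i-j)}R$, and $\tau^i\binom xi$ reduces to $y^i/i!$. So $g_j$ lies in $\mathcal M$ and reduces to $y^j/j!$.

For each $l$, express the part of $F$ coming from $B_{a_l}$ in the corresponding basis $\omega^{a_lx^2}g_j$, $j<s_l$. Scale $F$ so that all coefficients lie in $R$ and one is a unit. Reduction gives
\[\sum_lE(a_ly^2)f_l(y)\equiv0\pmod{y^Z},\qquad\deg f_l<s_l,\]
where the $f_l$ are not all zero. Separate even and odd powers of $y$, and apply Lemma \ref{hermite} with $u=y^2$. We get $\sum\lceil s_l/2\rceil>\lceil Z/2\rceil$ or $\sum\lfloor s_l/2\rfloor>\lfloor Z/2\rfloor$. Therefore
\[N-s+L\ge2\lceil Z/2\rceil+2\qquad\text{or}\qquad N-s\ge Z+1.\]
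If $s\ge1$, then $e=L+1\ge2$, and either inequality gives the claim. If $s=0$, then $Z=p$ is odd and $e=L\ge2$, and again either inequality gives the claim.
\end{proof}

\section{Proof of Theorem \ref{thm1}}\label{proof1}
Let $A$ define the pencil, and put $(v,v')=v^TAv'$ on $V=\F_p^m$. Up to scaling and relabelling, the vectors of the pencil are
\[\phi_{a,b}(v)=\omega^{aQ(v)+2(b,v)}\quad(a\in\F_p),\qquad\phi_{\infty,b}(v)=\mathbf 1[v=b],\]
where $b\in V$. A \emph{relation} over $V$ is an identity $\sum_{a,b}c_a(b)\phi_{a,b}=0$ whose coefficients are not all zero. We write $S_a\subseteq V$ for the support of $c_a$ and call $\sum_a|S_a|$ the size of the relation.

Let $X$ be an isotropic subspace of dimension $k\ge1$. Choose a Witt decomposition $V=(X\oplus Y)\perp V_0$, where $Y$ is isotropic and dual to $X$. Then $X^\perp=X\oplus V_0$. We write $b=b_X+b_Y+b_0$ accordingly, and we denote by $\phi^0_{a,b_0}$ the vectors of the pencil over $V_0$. For $a\in\F_p$ and $(x,y,z)\in X\times Y\times V_0$, we have
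\begin{align}\label{split}
\phi_{a,b}(x+y+z)=\omega^{2(x,ay+b_Y)+2(b_X,y)}\phi^0_{a,b_0}(z).
\end{align}
We first construct small relations.

\begin{lemma}\label{upper}
Let $m=2t+1$. Any $d$ bases of the pencil, with $2\le d\le h+1$, carry a relation of size at most $(p+3-d)P$. If $p=3$, the four bases carry a relation of size $8\cdot3^{t-1}$.
\end{lemma}
\begin{proof}
For every $a$, including $\infty$, the sum $\sum_{b_X\in X}\phi_{a,b_X+b_0}$ is a nonzero multiple of $\mathbf 1[y=0]\,\phi^0_{a,b_0}(z)$. So a relation over $V_0$ lifts to a relation over $V$ that uses the same bases and is $p^k$ times as large.

In dimension $p$, take $\phi^0_{a,0}$ from each of the $d$ bases, and take $h+1-d$ different sums $\phi^0_{a,b}+\phi^0_{a,-b}$ with $b\ne0$ from one of them. These $h+1$ functions are even, so they are dependent. They involve $p+3-d$ vectors, and lifting proves the first claim.

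Over $\F_3$, a nondegenerate ternary form is equivalent up to sign to $Q=x_1^2+x_2^2+x_3^2$. The function $\sum_{a\in\F_3}\omega^{a(Q-1)}(\omega^{x_1}-\omega^{-x_1})$ is supported on $(\pm1,0,0)$. This gives a relation of size $8$, which we lift.
\end{proof}

The same lifting explains the case $m=2t$. If $Q$ has no nontrivial zero on a plane $V_0$, then $\sum_{a\in\F_p}\phi^0_{a,0}=p\,\phi^0_{\infty,0}$. This lifts to a relation of size $p^t+p^{t-1}$, which is the analogue of the dependency in \cite{ZG2024}.

Now we turn to lower bounds. Fix a relation. A \emph{block} of $S_a$ is a nonempty set $\beta=S_a\cap(w+X^\perp)$ with $w\in Y$. Its \emph{cells} are its nonempty intersections with cosets of $X$. Let $\sigma(\beta)$ be the number of cells, and let $\nu(\beta)$ be the least size of a cell.

The elements $\xi=(y,y')$ of $Y^2$ are called \emph{points}. Put $\lambda_a(\xi)=y'-ay$ for $a\in\F_p$, and $\lambda_\infty(\xi)=y$. The \emph{line} of the block $S_a\cap(w+X^\perp)$ is the set of the $p^k$ points with $\lambda_a(\xi)=w$, and we say that the block passes through these points. For $a\ne a'$, the map $(\lambda_a,\lambda_{a'})$ is a bijection of $Y^2$. So the lines of two blocks from different bases meet in exactly one point.

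\begin{lemma}\label{slice}
There is a set of points, called active, with the following properties.
\begin{enumerate}
\item Each active point $\xi$ carries a relation over $V_0$. It has at most $\sigma(\beta)$ terms in basis $a$ if a block $\beta$ of $S_a$ passes through $\xi$, and no terms in basis $a$ otherwise.
\item The line of a block $\beta$ contains at least $\big(1-\frac{\nu(\beta)-1}{p}\big)p^k$ active points.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\xi=(y,y')$, apply to the relation the linear map that sends $F$ to the function $z\mapsto p^{-k}\sum_{x\in X}\omega^{-2(x,y')}F(x+y+z)$. By (\ref{split}), the result is a linear identity in which $\phi^0_{a,b_0}$ has coefficient
\[\sum_{b_X\in X}c_a(b_X+\lambda_a(\xi)+b_0)\,\omega^{2(b_X,y)}\quad(a\in\F_p),\qquad p^{-k}\sum_{b_X\in X}c_\infty(b_X+\lambda_\infty(\xi)+b_0)\,\omega^{-2(b_X,y')}\quad(a=\infty).\]
Call $\xi$ active if some coefficient is nonzero. Then 1) is clear. Along the line of $\beta$, the parameter $y$ (or $y'$ if $a=\infty$) runs through $Y$. So the coefficient belonging to a cell runs through the Fourier transform of the restriction of $c_a$ to that cell. If $\nu(\beta)\le p$, then 2) follows from Lemma \ref{mesh} with $j=0$. Otherwise 2) is trivial.
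\end{proof}

From now on $m=2t+1$, and $a$ ranges over the bases with $S_a\ne\emptyset$. Let $e$ be the number of these bases, and define
\[K_a=|S_a|/P,\qquad K=\sum_aK_a,\qquad\gamma=p+3-e-K.\]
We call $\gamma$ the \emph{defect} of the relation. By Corollary \ref{two}, $\gamma>0$ forces $e\ge3$.

Suppose $\dim X=t$, so that $\dim V_0=1$. Define the \emph{index} of a block by $\kappa(\beta)=\sigma(\beta)+2(\nu(\beta)-1)$, and let $\kappa_a$ be the least index of a block of $S_a$. Put
\[W_a=\frac1P\sum_{\beta\text{ block of }S_a}(\sigma(\beta)+1),\qquad W=\sum_aW_a.\]
By Lemmas \ref{prime} and \ref{slice}, every active point $\xi$ satisfies
\begin{align}\label{point}
\sum_{\beta\text{ through }\xi}(\sigma(\beta)+1)\ge p+3.
\end{align}
Also, every block satisfies
\begin{align}\label{price}
\sigma(\beta)+1\le\Big(1+\frac1{\kappa(\beta)}\Big)|\beta|.
\end{align}
Indeed, $\kappa(\beta)=\sigma(\beta)\le|\beta|$ if $\nu(\beta)=1$, and $2\sigma(\beta)\le|\beta|$ otherwise.

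\begin{lemma}\label{count}
For every isotropic $X$ of dimension $t$ and every $a$, we have
\[W-W_a\ge p+2-\kappa_a,\qquad W_a\le\Big(1+\frac1{\kappa_a}\Big)K_a,\qquad W_a\le K_a+1.\]
If $X$ is uniformly random, then $\E\kappa_a<1+2K_a$.
\end{lemma}
\begin{proof}
Take a block of $S_a$ of index $\kappa_a$, with parameters $\sigma\le p$ and $\nu$. Summing (\ref{point}) over the active points of its line gives
\[W-W_a\ge\Big(1-\frac{\nu-1}{p}\Big)(p+2-\sigma)\ge p+2-\sigma-2(\nu-1).\]
The second inequality of the lemma follows from (\ref{price}). The third holds because $S_a$ has at most $P$ blocks.

Fix $b\in S_a$. The index of its block is at most
\[1+\sum_{b'\in S_a\setminus\{b\}}\big(\mathbf 1[b'-b\in X^\perp\setminus X]+2\cdot\mathbf 1[b'-b\in X]\big).\]
Since $X$ is maximal, $X^\perp\setminus X$ contains no isotropic vector. So for each $b'$ only one of the two events is possible. By Lemma \ref{random}, each summand has mean at most $\frac{2}{P+1}$.
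\end{proof}

Next we show that a relation with positive defect uses few bases.

\begin{lemma}\label{few}
If $\gamma>0$, then $e<\sqrt{2p+6}$ and $e+\gamma<\frac{p+15}{4}$.
\end{lemma}
\begin{proof}
Put $r=p+3$ and $\Sigma=\sum_a(\kappa_a+1)$. By Lemma \ref{count}, we can choose $X$ so that $\Sigma<2e+2K=2r-2\gamma$. Let $\Delta_a=K_a+1-W_a\ge0$ and
\[T=r-W=\gamma+\sum_a\Delta_a.\]
The first two inequalities of Lemma \ref{count} can be written as
\begin{align}\label{T}
T\le\kappa_a+1-W_a\le(\kappa_a+1)\Delta_a.
\end{align}
Summing the left inequality over $a$ gives $(e-1)T\le\Sigma-r<r-2\gamma$. By (\ref{T}) and the Cauchy--Schwarz inequality,
\[0<\gamma=T-\sum_a\Delta_a\le T\Big(1-\sum_a\frac1{\kappa_a+1}\Big)\le T\Big(1-\frac{e^2}{\Sigma}\Big)<T\Big(1-\frac{e^2}{2r}\Big).\]
Hence $e^2<2r$. Since $T\ge\gamma$, we also obtain
\[(e+1)\gamma<r,\qquad(e-1)\gamma<r-\frac{e^2}{2}.\]
If $e=3$, the first inequality gives $\gamma<\frac r4$. If $e=4$, their sum gives $\gamma<\frac r4-1$. If $e\ge5$, the second gives $e+\gamma<\frac r4+e-\frac{e^2}{8}\le\frac r4+2$. In every case $e+\gamma<\frac r4+3$.
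\end{proof}

The following lemma is the bound (\ref{AM}).

\begin{lemma}\label{mean}
If $d\ge\max\{e,4\}$, then $K\ge\frac{d}{d-1}h$.
\end{lemma}
\begin{proof}
Suppose $K<\frac{d}{d-1}h\le\frac43h$. Then $e\ge3$ by Corollary \ref{two}. By Lemma \ref{count}, we can choose $X$ so that $\kappa=\min_a\kappa_a$ satisfies $\kappa<1+2\min_aK_a$. In particular $\kappa<1+\frac89h$, so $\kappa\le h$. Among the bases with $\kappa_a=\kappa$, fix one for which $K_a$ is largest.

Assume first that $\kappa\ge3$. By Lemma \ref{count},
\[K-K_a\ge\frac{\kappa(2h+1-\kappa)}{\kappa+1}=h+\frac{(\kappa-1)(h-\kappa)}{\kappa+1}\ge h+\frac{h-\kappa}{2}.\]
Since $K_a>\frac{\kappa-1}{2}$ and $h\ge3$, we get $K>\frac{3h-1}{2}\ge\frac43h$, a contradiction.

Now let $\kappa\le2$. Then $S_a$ has a block $\beta_0$ with $\sigma(\beta_0)=\kappa$ and $\nu(\beta_0)=1$, so all $P$ points of its line are active. Give a block $\beta$ of $S_{a'}$ the mass $|\beta|$ if $\kappa_{a'}=\kappa$, and the mass $\frac34|\beta|$ if $\kappa_{a'}>\kappa$.

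If $\kappa=1$, every block has mass at least $(\sigma(\beta)+1)/2$ by (\ref{price}). If $\kappa=2$, every block has mass at least $\lceil(\sigma(\beta)+1)/2\rceil$. This is clear when the mass is at least $\sigma(\beta)$. Otherwise $\nu(\beta)=1$ and $\sigma(\beta)=\kappa(\beta)\ge3$, and we use $\frac34\sigma\ge\lceil(\sigma+1)/2\rceil$ for $\sigma\ge3$.

In both cases, (\ref{point}) shows that at each point of the line of $\beta_0$ the other blocks have total mass at least $h$. Let $K'$ be the sum of the $K_{a'}$ with $\kappa_{a'}>\kappa$. Summing along the line gives $h\le K-K_a-K'/4$. On the other hand, $K\le dK_a+K'$ and $d\ge4$ give $K_a+K'/4\ge K/d$. Hence $h\le(1-\frac1d)K$, a contradiction.
\end{proof}

It remains to show that the defect is always $o(p)$. We begin with an estimate on the isotropic cone. Its proof uses the fourth moment method of finite field restriction theory \cite{MT2004}.

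\begin{lemma}\label{cone}
Let $m=3$, and let $\Lambda$ consist of one nonzero vector from each of the $p+1$ one-dimensional isotropic subspaces. For every $S\subseteq V$,
\[\sum_{\zeta\in\Lambda}\Big|\sum_{b\in S}\omega^{(\zeta,b)}\Big|=O(|S|^{3/4}p^{11/8}).\]
\end{lemma}
\begin{proof}
By Lemma \ref{random}, a plane of $V$ contains at most two one-dimensional isotropic subspaces. So any three elements of $\Lambda$ are independent, and no two are orthogonal.

Let $\rho(z)$ be the number of $\zeta\in\Lambda$ with $z-\zeta\in\Lambda$. If $\rho(z)\ge2$, then $Q(z)\ne0$, and each such $\zeta$ satisfies $2(z,\zeta)=Q(z)$. Given three of them, the equations $(z,\zeta_1)=(z,\zeta_2)=(z,\zeta_3)$ determine $z$ up to a scalar, and $2(z,\zeta_1)=Q(z)\ne0$ determines the scalar. Thus $\sum_z\rho(\rho-1)(\rho-2)\le(p+1)^3$. Since $\sum_z\rho=(p+1)^2$, we get $\sum_z\rho^3=O(p^3)$, and then $\sum_z\rho^2=O(p^{5/2})$ by the Cauchy--Schwarz inequality.

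The sum to be estimated equals $\sum_{b\in S}G(b)$, where $G(b)=\sum_\zeta u_\zeta\omega^{(\zeta,b)}$ for suitable $u_\zeta$ of modulus $1$. We have $\sum_{b\in V}|G(b)|^4\le p^3\sum_z\rho(z)^2=O(p^{11/2})$. Now apply H\"older's inequality.
\end{proof}

\begin{lemma}\label{cubic}
If $t=1$, every relation has defect at most $O(p^{17/18})$.
\end{lemma}
\begin{proof}
We may assume $\gamma\ge2$. Put $M=p+3-e=K+\gamma\le p$, and number the bases so that $K_1\ge K_2\ge\dots\ge K_e$. Let $X$ be a random one-dimensional isotropic subspace. For $w\in Y$, let $f_a(w)=|S_a\cap(w+X^\perp)|$. The mean of $f_a$ is $K_a$, and we write $\|f_a\|^2=\frac1p\sum_wf_a(w)^2$. By (\ref{point}),
\begin{align}\label{M}
\sum_af_a(\lambda_a(\xi))\ge M\quad\text{for every active point }\xi.
\end{align}
We shall average (\ref{M}) over points that lie on a line of the second basis and on no line of the first. We need four estimates.

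First, every block $\beta$ of $S_a$ has $|\beta|\ge K_a+\gamma$. This is clear if $|\beta|>M$. Otherwise, by (\ref{point}), the other blocks through an active point of its line have total size at least $M-\sigma(\beta)$. Summing along the line gives
\[p(K-K_a)\ge(p+1-\nu(\beta))(M-\sigma(\beta))\ge p(M-\sigma(\beta)-\nu(\beta)+1)\ge p(M-|\beta|),\]
as required. Let $g$ be the indicator function of $\{w:f_1(w)=0\}$, and let $\epsilon$ be its mean. It follows that $\epsilon\ge\gamma/(K_1+\gamma)\ge\gamma/p$ for every $X$.

Second, by Lemma \ref{random}, the block containing a fixed $b\in S_a$ has expected size at most $1+2K_a$. Hence
\[\E\|f_2\|^2\le K_2(1+2K_2).\]
Comparison with the first estimate gives $K_a\ge\gamma-1\ge\gamma/2$ for all $a$, and so $e\le2p/\gamma$.

Third, let $I$ be the sum of $f_2(\lambda_2(\xi))$ over the inactive points. By Lemma \ref{slice}, $I\le\sum_\beta|\beta|(\nu(\beta)-1)$, where $\beta$ runs over the blocks of $S_2$. This is at most the number of pairs $(b,b')\in S_2^2$ with $b-b'\in X$, which equals $p^{-2}\sum_{\zeta\in X^\perp}|\sum_{b\in S_2}\omega^{(\zeta,b)}|^2$. By Lemma \ref{random} and Parseval's identity,
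\[\E I\le p^{-2}|S_2|^2+2|S_2|\le3pK_2.\]

Fourth, let $\theta_a=\frac1p\max_{0\ne\zeta\in X}|\sum_{b\in S_a}\omega^{(\zeta,b)}|$. This is the largest modulus of a nontrivial normalized Fourier coefficient of $f_a$. Lemma \ref{cone} gives $\E\theta_a=O(p^{1/8}K_a^{3/4})$. By H\"older's inequality,
\[\E\sum_a\theta_a=O(e^{1/4}p^{7/8})=O\big((p/\gamma)^{1/4}p^{7/8}\big).\]

Now multiply (\ref{M}) by $g(\lambda_1(\xi))f_2(\lambda_2(\xi))$ and average over the $p^2$ points, allowing for the inactive ones. The term $a=1$ vanishes, and the term $a=2$ has average $\epsilon\|f_2\|^2$. For $a\ge3$, the form $\lambda_a$ is a combination of $\lambda_1$ and $\lambda_2$ with both coefficients nonzero. Expand $f_a$ in characters and apply the Cauchy--Schwarz inequality and Parseval's identity. This shows that the term $a$ has average at most $\epsilon K_2K_a+\theta_a\sqrt\epsilon\,\|f_2\|$. Therefore
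\[M\Big(\epsilon K_2-\frac{I}{p^2}\Big)\le\epsilon\|f_2\|^2+\sum_{a\ge3}\big(\epsilon K_2K_a+\theta_a\sqrt\epsilon\,\|f_2\|\big).\]
If $\|f_2\|^2\le pK_2$, we divide by $\epsilon K_2$ and use $\epsilon\ge\gamma/p$ and $K_2\ge\gamma/2$ to get
\[M\le\frac{\|f_2\|^2}{K_2}+\sum_{a\ge3}K_a+\frac{\sqrt2\,p}{\gamma}\sum_a\theta_a+\frac{I}{\gamma K_2}.\]
If $\|f_2\|^2>pK_2$, this inequality holds trivially. Take expectations over $X$, and note that $2K_2+\sum_{a\ge3}K_a\le K=M-\gamma$. We obtain
\[\gamma\le1+O\big((p/\gamma)^{5/4}p^{7/8}\big)+3p/\gamma.\]
Since $\gamma\le p$, this gives $\gamma^{9/4}=O(p^{17/8})$.
\end{proof}

\begin{lemma}\label{defect}
For every $t\ge1$, every relation has defect at most $O(p^{17/18})$.
\end{lemma}
\begin{proof}
Let $\gamma_0\ge0$ be the bound of Lemma \ref{cubic}. Assume $t\ge2$ and $\gamma>0$, so that $e\ge3$ and $K<p$. Let $X$ be a random isotropic subspace of dimension $t-1$. Then $\dim V_0=3$, so the relation at each active point has size at least
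\[N_1=p(p+3-e-\gamma_0)\le p^2.\]
Choose $a$ with $K_a\le p/3$, fix $b\in S_a$, and let $\beta$ be the block of $b$. If $|\beta|\le N_1$, summing along the line of $\beta$ gives
\[p(K-K_a)\ge\Big(1-\frac{\nu(\beta)-1}{p}\Big)(N_1-|\beta|)\ge N_1-|\beta|-p(\nu(\beta)-1).\]
If $|\beta|>N_1$, the inequality between the outer terms is trivial. By Lemma \ref{random}, $\E|\beta|\le1+(p+1)K_a$ and $\E(\nu(\beta)-1)\le K_a/p$. Hence $N_1\le pK+1+2K_a\le p(K+1)$, which means that $\gamma\le\gamma_0+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
The upper bounds in 1) and 2) follow from Lemma \ref{upper}, where in 2) we use only $h+1$ of the bases. Consider a relation in $D$, so that $e\le d$. If $\gamma\le0$, then $K\ge p+3-d$. If $\gamma>0$, Lemmas \ref{few} and \ref{defect} give $e+\gamma\le d_0$ for a suitable absolute constant $C$, so $K\ge p+3-d_0$. This proves 1).

The bound (\ref{AM}) is Lemma \ref{mean}. Its right side equals $(h+1)P$ when $d=h+1$, and $8\cdot3^{t-1}$ when $(p,d)=(3,4)$. So Lemma \ref{upper} gives the cases of equality in 3).

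Finally, in 2) we have $4\le d\le p+1$, and (\ref{AM}) gives $\eta(D)\ge(h+\frac hp)P>\frac{p+2}{2}P$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
If the bases are $B_\infty,B_A,B_{A'}$, multiplication by $\omega^{-x^TAx}$ carries them into the pencil of $A'-A$. If they are $B_{A_1},B_{A_2},B_{A_3}$, multiply by $\omega^{-x^TA_1x}$ and apply the Fourier transform. By the computation in Lemma \ref{fourier}, the bases become $B_\infty$ and $B_{-(A_i-A_1)^{-1}/4}$ for $i=2,3$, up to phases. The two new matrices have a nonsingular difference, so we are in the first case. These operations preserve the spark, and the result follows from part 1) of Theorem \ref{thm1}.
\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{proof2}
In this section $V=\F_p^{2t+1}$ carries the standard dot product, and $n=pP^2$. We first bound the number of pairs whose difference has a prescribed direction.

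\begin{lemma}\label{pairs}
Let $J\subseteq V$ be the union of $\{0\}$ and $j$ one-dimensional subspaces. For every $S\subseteq V$,
\[|\{(x,x')\in S^2:\ x-x'\in J\}|\le\frac{j|S|^2}{P}+\frac{pP}{p-1}|S|.\]
\end{lemma}
\begin{proof}
We may assume $j\ge1$. Let $\pi:V\to\F_p^{t+1}$ be a uniformly random linear map, and put $F(\zeta)=\sum_{x\in S}\omega^{\zeta\cdot\pi(x)}$. The set $\pi(J)$ is covered by at most $j$ distinct one-dimensional subspaces $\ell$. For each $\ell$, the number of pairs with $\pi(x-x')\in\ell$ is $P^{-1}\sum_{\zeta\in\ell^\perp}|F(\zeta)|^2$. A nonzero $\zeta$ is orthogonal to at most $\frac{P-1}{p-1}$ of the subspaces $\ell$. So the number to be estimated is at most
\[\frac{j|S|^2}{P}+\frac1{p-1}\sum_{\zeta\ne0}|F(\zeta)|^2.\]
There are fewer than $pP$ nonzero vectors $\zeta$, and $\E|F(\zeta)|^2=|S|$ for each of them. Taking expectations proves the lemma.
\end{proof}

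Now we show that a small submatrix of the Fourier matrix has small operator norm on average over its conjugates.

\begin{lemma}\label{conj}
Let $S,T\subseteq V$ be nonempty, and let $F_k=(n^{-1/2}\omega^{kx\cdot y})_{x\in S,y\in T}$. Then
\[\frac1{p-1}\sum_{k\in\F_p^*}\|F_k\|^4\le\frac{|S||T|(|S|+|T|)}{p(p-1)P^3}.\]
\end{lemma}
\begin{proof}
Define
\[g(z)=\frac1{(p-1)|T|^2}\sum_{k\in\F_p^*}\Big|\sum_{y\in T}\omega^{kz\cdot y}\Big|^2.\]
Then $0\le g\le1=g(0)$, the function $g$ is invariant under nonzero scalars, and $\sum_zg(z)=n/|T|$ by Parseval's identity. For $0\le u<1$, the set $\{z:g(z)>u\}$ is the union of $\{0\}$ and some number $j(u)$ of one-dimensional subspaces, and $\int_0^1j(u)\,du\le\frac{n}{(p-1)|T|}$. Integrating Lemma \ref{pairs} over $u$, we get
\[\sum_{x,x'\in S}g(x-x')\le\frac{pP}{p-1}\Big(\frac{|S|^2}{|T|}+|S|\Big).\]
Since $\|F_k\|^4\le\operatorname{tr}\big((F_kF_k^*)^2\big)$, the average in the lemma is at most $n^{-2}|T|^2\sum_{x,x'\in S}g(x-x')$. The result follows.
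\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Take a dependent set of $N$ vectors of $D$, with $s_i$ of them in the $i$-th basis. Apart from normalizing factors, their entries lie in $\mathbb Z[\omega]$. So for every $k\in\F_p^*$ their $k$-th conjugates are dependent, and the Gram matrix $G_k$ of these conjugates is singular. Partition $G_k$ into blocks $G_k^{ij}$ according to the bases. The diagonal blocks are identity matrices, and hence
\[1\le\|G_k-I\|^2\le\sum_{i\ne j}\|G_k^{ij}\|^2.\]
By Lemma \ref{fourier}, $\|G_k^{ij}\|$ is the norm of a matrix $F_k$ as in Lemma \ref{conj}, for sets of sizes $s_i$ and $s_j$ that do not depend on $k$. Average over $k$ and apply the Cauchy--Schwarz inequality twice. We get
\[p(p-1)P^3\le\Big(\sum_{i\ne j}\sqrt{s_is_j(s_i+s_j)}\Big)^2\le\Big(\sum_{i\ne j}s_is_j\Big)\Big(\sum_{i\ne j}(s_i+s_j)\Big)\le2(d-1)N^3.\]
This is the required bound.
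\end{proof}

\end{document}
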